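# A SHARP THRESHOLD FOR LOSS NETWORKS WITH ROUTING ON INFINITE GRAPHS

Claude

*Autonomous unpublished manuscript*

Under Kelly's scaling, a finite loss network with routing has exactly one equilibrium point. This paper determines when this remains true on an infinite connected graph $G$ of bounded degree, for finitely many classes of calls, bounded arrival rates and capacities of comparable sizes. Let $\beta<1$ be the largest probability that a call outlasts its stay at a node, and let $b(G)$ be the supremum of the branching numbers of the subtrees of $G$. If $\beta b(G)<1$, the equilibrium point is unique and all the rescaled invariant distributions converge to it. If $\beta b(G)>1$, some network on $G$ with two classes, equal capacities and finite deterministic routes has a continuum of equilibrium points and, for all large capacities, several invariant distributions. The critical case is not treated.

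**1. Introduction.** This paper studies, on infinite graphs, the loss networks with routing of Antunes, Fricker, Robert and Tibi [1]. Calls of several classes move between nodes of finite capacity, and they are lost when they reach a saturated node. One node can therefore act on a distant one in two ways.

1. A call can travel from the first node to the second.
2. A call can displace a call of another class. The latter is then missing further along its own route, where it leaves room for a third call, and so on.

The durations of calls limit the range of the first mechanism. Nothing obvious limits the range of the second one. In a cellular network, the question is whether the blocking probability of a cell is essentially determined by the traffic offered around it, or whether it can depend on what happens arbitrarily far away.

*The equilibrium points.* In Kelly's scaling, arrival rates and capacities are multiplied by a large factor $N$. The equilibrium points of the limit are the solutions of an equation $x=\Phi(x)$, recalled in Section 2. The main theorem of [1] states that a finite network has only one solution. This does not settle the above question, since that solution could be sensitive to a remote boundary. As in statistical mechanics, the question is one of uniqueness for an infinite network.

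*Related work.* Classical loss networks, in which a call holds several resources at the same time, are known to have phase transitions on trees; see Kelly [6], Ramanan, Sengupta, Ziedins and Mitra [12] and Luen, Ramanan and Ziedins [8]. These results rest on a product form, which the present networks do not have. For moving calls, Antunes, Fricker, Robert and Tibi [2] find several stable points in a mean-field model. This requires unequal capacity requirements, and they prove uniqueness when the requirements are equal, as they are here. Boucherie and van Dijk [3] bound the loss probabilities of finite networks by product form approximations. Infinite networks of the type considered in [1] do not appear to have been studied.

The branching number of a tree is due to Lyons [9], who showed that it determines the percolation threshold. Evans, Kenyon, Peres and Schulman [5] showed that it also governs the transmission of information along a noisy tree. The threshold found below is analogous to theirs. An extension of the branching number to graphs, in connection with random walks, is given by Virág [14].

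*Results of the paper.* The graph $G$ is infinite, connected and of bounded degree. There are finitely many classes, the arrival rates are bounded, and the capacities are bounded above and away from zero. With $\beta<1$ and $b(G)$ as above, the following is proved.

- If $\beta b(G)<1$, the equilibrium point is unique, whatever the loads and the routing (Theorem 1). As $N$ goes to infinity, it gives the limiting occupancies and blocking probabilities under any invariant distributions (Theorem 2).
- If $\beta b(G)>1$, there is a network on $G$ with this value of $\beta$, two classes, unit capacities and finite deterministic routes, which has a continuum of equilibrium points (Theorem 3). For all large $N$ it has two invariant distributions whose blocking probabilities at a given node differ by at least a fixed constant (Theorem 4).

For a Cayley graph, $b(G)$ is the exponential growth rate. Uniqueness thus always holds on $\mathbb{Z}^d$ and for the hexagonal layout of cells, and it can fail on any Cayley graph of exponential growth, even an amenable one. Two points are left open: the case $\beta b(G)=1$, and the uniqueness of the invariant distribution for a fixed large $N$ when $\beta b(G)<1$.

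Section 2 defines the model. Sections 3 and 4 deal with the case $\beta b(G)<1$, and Section 5 with the case $\beta b(G)>1$. The proofs rely on:

- a contraction property of $\Phi$ for the Hellinger distance, although $\Phi$ is shown in [1] not to be a contraction for the usual norms;
- a maximum principle, proved in the Appendix, which extracts a random subtree of $G$ from the discrepancy between two equilibrium points;
- a pair of nodes which inverts and amplifies a variation of load.

**2. The stochastic model.** Let $G$ be an infinite connected graph without loops, with set of nodes $I$, graph distance $d$ and degrees at most $\Delta$. A *network on $G$* consists of a finite set $R$ of classes and the following data.

- *Capacities.* Node $i$ holds at most $\lfloor c_iN\rfloor$ calls, with $\inf_i c_i>0$ and $\bar c=\sup_i c_i<\infty$. A call reaching a saturated node is lost.
- *Arrivals.* Class $r$ calls arrive at node $i$ as a Poisson process with rate $\lambda_{i,r}N$. The $\lambda_{i,r}\ge0$ are bounded.
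- *Durations.* A class $r$ call terminates at rate $\mu_r>0$ and moves at rate $\gamma_r>0$.
- *Routing.* A class $r$ call moving from $i$ goes to $j$ with probability $p^{(r)}(i,j)$, and leaves the network with the remaining probability. One has $p^{(r)}(i,j)=0$ unless $i$ and $j$ are neighbors.

The numbers $X^N_{i,r}$ of class $r$ calls at node $i$ form a particle system with bounded rates and finite range, on a compact state space. It is a Feller process and it has invariant distributions. A distribution is invariant if and only if the generator, applied to any function of finitely many coordinates, has mean zero; see Chapter I of Liggett [7].

*Notation.* The event that node $i$ is not saturated is denoted by $F_i$. Set

$$\alpha_{i,r}=\frac{\lambda_{i,r}}{\gamma_r+\mu_r},\qquad \beta_r=\frac{\gamma_r}{\gamma_r+\mu_r},\qquad \beta=\max_r\beta_r<1 .$$

For $u\in\mathbb{R}^R$, let $\|u\|=\sum_r|u_r|$. For $u\in\mathbb{R}_+^R$ and $c>0$, let $\Theta_c(u)=(1\wedge c/\|u\|)\,u$. For $x\in\mathbb{R}_+^{I\times R}$, write $x_i=(x_{i,r},r\in R)$. The vector $a_i(x)$ of the loads offered to node $i$ is given by

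$$a_{i,r}(x)=\alpha_{i,r}+\beta_r\sum_j x_{j,r}\,p^{(r)}(j,i).$$

As in Proposition 2 of [1], an *equilibrium point* is a solution of

$$x_i=\Phi(x)_i\stackrel{\text{def.}}{=}\Theta_{c_i}(a_i(x)),\qquad i\in I. \tag{1}$$

Its acceptance probability at node $i$ is $t_i=1\wedge c_i/\|a_i(x)\|$. The function $\Phi$ maps the convex set $\{x\ge0:\|x_i\|\le c_i,\ i\in I\}$ into itself. For the product topology, this set is compact and $\Phi$ is continuous. An equilibrium point therefore exists, by the Schauder–Tychonoff theorem.

*Branching numbers.* Let $T$ be an infinite, locally finite rooted tree, and let $|u|$ be the depth of a vertex $u$. A *ray* is an infinite self-avoiding path from the root. If $\theta$ is a measure on the rays, $\theta(u)$ is the measure of the rays through $u$. The *branching number* $\operatorname{br}(T)$ is the supremum of the $\omega\ge1$ for which some probability $\theta$ satisfies $\sup_u\omega^{|u|}\theta(u)<\infty$. It does not depend on the root. Lyons [9] proved that the critical probability of Bernoulli percolation on $T$ is $1/\operatorname{br}(T)$.

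DEFINITION 1. The number $b(G)$ is the supremum of $\operatorname{br}(T)$ over the infinite trees $T$ which are subgraphs of $G$.

If $G$ is a tree, then $b(G)=\operatorname{br}(G)$. In general, $1\le b(G)\le\liminf_n|B_n|^{1/n}\le\Delta$, where $B_n$ is the ball of radius $n$ around a fixed node. A Cayley graph has a spanning tree whose branching number is the growth rate $\lim_n|B_n|^{1/n}$; see Lyons [10] or Chapter 3 of [11]. In this case $b(G)$ is therefore the growth rate.

**3. Uniqueness of equilibrium points.** For $u,v\ge0$, let $\varphi(u,v)=(\sqrt u-\sqrt v)^2$. For $u,v\in\mathbb{R}_+^R$, the squared Hellinger distance is

$$D(u,v)=\sum_r\varphi(u_r,v_r).$$

PROPOSITION 1 (Contraction). *For $x,y\in\mathbb{R}_+^{I\times R}$, $i\in I$ and $\varepsilon\ge0$,*

$$D\bigl(\Theta_{c_i}(a_i(x)),\Theta_{c_i}(a_i(y)+\varepsilon)\bigr)\le|R|\varepsilon+\beta\sum_{j,r}\varphi(x_{j,r},y_{j,r})\,p^{(r)}(j,i), \tag{2}$$

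*where $\varepsilon$ is added to each coordinate of $a_i(y)$.*

PROOF. Take square roots coordinate by coordinate. The vector $\sqrt{\Theta_c(u)}$ is the Euclidean projection of $\sqrt u$ on the ball with center $0$ and radius $\sqrt c$. A projection on a convex set does not increase distances, so that

$$D(\Theta_c(u),\Theta_c(v))\le D(u,v).$$

The function $\varphi(u,v)=u+v-2\sqrt{uv}$ is convex and homogeneous of degree one, hence subadditive. This gives

$$\varphi(a_{i,r}(x),a_{i,r}(y)+\varepsilon)\le\varphi(\alpha_{i,r},\alpha_{i,r}+\varepsilon)+\beta_r\sum_j\varphi(x_{j,r},y_{j,r})\,p^{(r)}(j,i).$$

The first term on the right is at most $\varepsilon$. Summing over $r$ yields (2). $\square$

REMARK. For a finite network with all $\mu_r>0$, the sum of (2) over $i$ shows that $\Phi$ is a contraction with ratio $\sqrt\beta$ for the distance $(\sum_iD(x_i,y_i))^{1/2}$. In this case the uniqueness theorem of [1] follows, and the iterates of $\Phi$ converge at a geometric rate which does not depend on the numbers of nodes and classes.

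On an infinite graph this sum may diverge, and (2) has to be used node by node. One is led to nonnegative arrays $(h_{i,r})$ such that, with $h_i=\sum_rh_{i,r}$ and some $e_i\ge0$,

$$h_i\le e_i+\beta\sum_{j,r}h_{j,r}\,p^{(r)}(j,i),\qquad i\in I. \tag{3}$$

Proposition A.1 of the Appendix states the following. If $\beta b(G)<1$ and $h_i$ grows at most linearly with the distance to a fixed node, then (3) implies

$$h_i\le\frac1{1-\beta}\sum_j\beta^{d(i,j)}e_j,\qquad i\in I. \tag{4}$$

THEOREM 1 (Uniqueness and locality). *A network on $G$ with $\beta b(G)<1$ has a unique equilibrium point $x$. If its arrival rates and capacities are modified on a set $A$ of nodes, the capacities remaining at most $\bar c$, then the new equilibrium point $y$ satisfies*

$$D(x_i,y_i)\le\frac{2\bar c}{1-\beta}\sum_{j\in A}\beta^{d(i,j)},\qquad i\in I.$$

PROOF. Let $x$ and $y$ be any equilibrium points of the two networks, and set $h_{i,r}=\varphi(x_{i,r},y_{i,r})$. Then $h_i\le2\bar c$. By Proposition 1, relation (3) holds with $e_i=2\bar c\,\mathbb{1}_{\{i\in A\}}$, and (4) gives the inequality. The case $A=\varnothing$ gives uniqueness. $\square$

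**4. Convergence results.** In this section $X^N$ is distributed according to an arbitrary invariant distribution, and $Z=X^N/N$. The coordinate $X^N_{i,r}$ increases at rate $N(\gamma_r+\mu_r)a_{i,r}(Z)\mathbb{1}_{F_i}$ and decreases at rate $N(\gamma_r+\mu_r)Z_{i,r}$. For any function $g$ on $(0,\infty)$, invariance therefore gives

$$\mathbb{E}\bigl[a_{i,r}(Z)\,\mathbb{1}_{F_i}\,g(Z_{i,r}+1/N)\bigr]=\mathbb{E}\bigl[Z_{i,r}\,g(Z_{i,r})\bigr], \tag{5}$$

with the convention $0\cdot g(0)=0$.

The role of $\varphi$ is now played by the relative entropy

$$\psi(u,v)=u\log(u/v)-u+v,\qquad u\ge0,\ v>0.$$

Entropy is a classical tool for multiclass networks; see Bramson [4] and, for moving calls, Tibi [13]. The function $\psi$ is convex and homogeneous of degree one, hence subadditive. It satisfies $\varphi\le\psi$ and $\psi(u,u+\varepsilon)\le\varepsilon$. Expanding the inequality $\psi(u,vw)\ge0$ gives

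$$u\log w\le\psi(u,v)+v(w-1),\qquad w>0. \tag{6}$$

Since $\psi$ is singular at $v=0$, the vector $Z$ is compared with a perturbed equilibrium point. Given $(\varepsilon_i)\in(0,1]^I$, let $y$ be an equilibrium point of the network in which $\alpha_{i,r}$ is replaced by $\alpha_{i,r}+\varepsilon_i$. Then

$$y_{i,r}=s_i\,(a_{i,r}(y)+\varepsilon_i),$$

where $s_i\le1$, and either $s_i=1$ or $\|y_i\|=c_i$. Offered loads are bounded and capacities are bounded below. Hence $s_i\ge t_*$ for a constant $t_*>0$ which depends neither on $i$ nor on $(\varepsilon_i)$.

PROPOSITION 2 (Entropy inequality). *The array $h_{i,r}=\mathbb{E}\,\psi(Z_{i,r},y_{i,r})$ satisfies* (3) *with*

$$e_i=|R|\varepsilon_i+\frac{1+|R|/t_*}{N}.$$

*Moreover, $h_i\le K_0(1+\log(1/\varepsilon_i))$, where $K_0$ does not depend on $i$, $N$ or $(\varepsilon_i)$.*

PROOF. The last assertion follows from $Z_{i,r}\le\bar c$ and $t_*\varepsilon_i\le y_{i,r}\le\bar c$.

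Use (5) with $g(z)=\log(z/y_{i,r})$. Bound its left-hand side by (6), with $u=a_{i,r}(Z)$, $v=y_{i,r}/s_i$ and $w=(Z_{i,r}+1/N)/y_{i,r}$. After subtracting $\mathbb{E}(Z_{i,r}-y_{i,r})$, one obtains

$$h_{i,r}\le\mathbb{E}\,\psi\bigl(a_{i,r}(Z),a_{i,r}(y)+\varepsilon_i\bigr)+\mathbb{E}\Bigl[\Bigl(\frac{\mathbb{1}_{F_i}}{s_i}-1\Bigr)(Z_{i,r}-y_{i,r})\Bigr]+\frac1{Ns_i}.$$

By subadditivity, the first term is at most $\varepsilon_i+\beta\sum_jh_{j,r}p^{(r)}(j,i)$. The sum over $r$ of the second terms is the mean of

$$(\mathbb{1}_{F_i}/s_i-1)(\|Z_i\|-\|y_i\|).$$

On $F_i$ this variable is nonpositive, because either $s_i=1$ or $\|y_i\|=c_i\ge\|Z_i\|$. Outside $F_i$ it equals $\|y_i\|-\lfloor c_iN\rfloor/N$, which is at most $1/N$. Relation (3) follows. $\square$

THEOREM 2 (Convergence of invariant distributions). *Assume that $\beta b(G)<1$, and let $x$ be the equilibrium point. For any choice of invariant distributions and any $i\in I$,*

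$$\lim_{N\to\infty}\mathbb{E}\,\|X^N_i/N-x_i\|=0\qquad\text{and}\qquad\lim_{N\to\infty}\mathbb{P}(F_i)=t_i.$$

*Furthermore,*

$$\mathbb{E}\,D(X_i^N/N,x_i)\le\frac KN\sum_j\beta^{d(i,j)}, \tag{7}$$

*where $K$ depends only on $\beta$, $\Delta$, $|R|$ and the bounds on $(\alpha_{i,r})$ and $(c_i)$.*

PROOF. Denote by $h^N$ the array of Proposition 2. Since $\varphi\le\psi$,

$$\mathbb{E}\,D(Z_i,x_i)\le2h_i^N+2D(x_i,y_i).$$

By Proposition 1, the bounded array $(\varphi(x_{j,r},y_{j,r}))$ satisfies (3) with $e_j=|R|\varepsilon_j$. Take $\varepsilon_j=1/N$ for all $j$. Then $h^N$ is bounded too, and (4), applied to both arrays, gives (7).

The series in (7) may diverge. For the general case, fix $i$ and $\varepsilon\in(0,1]$, and take $\varepsilon_j=\varepsilon(2\Delta)^{-d(i,j)}$, so that $\sum_j\varepsilon_j\le2\varepsilon$. The arrays $h^N$ then grow at most linearly, uniformly in $N$. Each of their coordinatewise limit points satisfies (3) with $e_j=|R|\varepsilon_j$. By (4),

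$$\limsup_{N\to\infty}\mathbb{E}\,D(Z_i,x_i)\le\frac{8|R|\varepsilon}{1-\beta}.$$

The Cauchy–Schwarz inequality gives $\|Z_i-x_i\|^2\le4\bar c\,D(Z_i,x_i)$. As $\varepsilon$ is arbitrary, the first limit follows.

Relation (5) with $g=1$ gives $\mathbb{E}[\|a_i(Z)\|\mathbb{1}_{F_i}]=\mathbb{E}\|Z_i\|$. Hence $\|a_i(x)\|\,\mathbb{P}(F_i)$ converges to $\|x_i\|=t_i\|a_i(x)\|$. This proves the second limit if $a_i(x)\ne0$. Otherwise $x_i=0$, and $\mathbb{P}(F_i)$ tends to $1=t_i$ by the first limit. $\square$

On a Cayley graph with $\beta b(G)<1$, the series in (7) converges and does not depend on $i$. The mean error on the rescaled occupancies is then $O(N^{-1/2})$, uniformly over the nodes and the routing matrices.

**5. Multiple equilibrium points.** In this section $\beta\in(0,1)$ is given and $\beta b(G)>1$.

Uniqueness can fail for an uninteresting reason. Consider a rooted tree in which each vertex has $k\ge1/\beta$ children. Take unit capacities, no arrivals, and one class moving toward the root. Both $x\equiv0$ and $x\equiv1$ solve (1), but the second solution is made of calls coming from infinity. The next definition rules this out.

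DEFINITION 2. A network is *confined* if, for each class $r$, the edges $\{i,j\}$ with $p^{(r)}(i,j)>0$ form a graph whose connected components are finite.

A confined network with one class is a disjoint union of finite networks, so its equilibrium point is unique. Two classes will turn out to be enough to destroy uniqueness.

5.1. *A network of gates.* Fix a rooted subtree $T$ of $G$ and a number $\omega$ with $1/\beta<\omega<\operatorname{br}(T)$. There is a probability $\theta$ on the rays of $T$ such that $\omega^{|u|}\theta(u)\to0$ as $|u|\to\infty$.

A vertex $v$ is called *good* if there is a probability $\theta_v$ on the rays through $v$, absolutely continuous with respect to $\theta$, such that

$$\theta_v(u)\le\omega^{-(|u|-|v|)}\qquad\text{for every descendant }u\text{ of }v.$$

The following lemma uses a selection argument similar to the one in the proof of Furstenberg's theorem on subperiodic trees; see Chapter 3 of [11].

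LEMMA 1. *For the measure $\theta$, almost every ray contains infinitely many good vertices.*

PROOF. Suppose that, for some $n$, the set $A$ of rays with no good vertex at depth $n$ or more has positive measure. Let $\theta_A$ be the restriction of $\theta$ to $A$. The function $\omega^{|u|}\theta_A(u)$ tends to $0$, so it has a positive maximum on $\{|u|\ge n\}$, attained at some $v$. Conditioning $\theta_A$ on the rays through $v$ shows that $v$ is good. But $v$ lies on a ray of $A$, which is a contradiction. $\square$

*Constants.* The numbers

$$\sigma=(\beta\omega)^{-1/2},\qquad\kappa=\frac{1/\beta-1}{\Delta},\qquad\ell_*=\frac1\Delta\wedge(1-\beta)$$

belong to $(0,1)$. Set $\eta=\kappa/2$ and $s_*=1/(1+(1+\kappa)\eta)$. Since $\kappa<1$, one has $s_*<1-\eta$. Define $\delta>0$ by

$$s_*+\delta=1-\eta-\delta.$$

Choose $\rho>0$ so small that

$$(1+2\rho)^2s_*\le s_*+\delta\qquad\text{and}\qquad\frac{1+2\rho}{1+\ell_*\eta}\le1-2\rho. \tag{8}$$

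Finally, choose an integer $L\ge2$ such that

$$\varepsilon\stackrel{\text{def.}}{=}\sigma^L/\beta\le\rho(\ell_*\delta)^2/16. \tag{9}$$

In particular, $\varepsilon\le\ell_*\delta/2$.

*Gates.* Let $v$ be good. By Lemma 1, $\theta_v$-almost every ray has a first good vertex at depth $|v|+L$ or more. None of these vertices is a descendant of another. Among those of positive mass, choose a finite set $U(v)$ with total $\theta_v$-mass at least $\sigma$. Normalize their masses into weights $w(u)$, $u\in U(v)$, with sum $1$.

For a vertex $z$ strictly between $v$ and $U(v)$, let $w(z)$ be the total weight of its descendants in $U(v)$. For such a $z$, and for $z\in U(v)$, one has, with $k=|z|-|v|\ge1$,

$$\beta^{-k}w(z)\le\sigma^{-1}(\beta\omega)^{-k}\le\sigma^k. \tag{10}$$

Let $v'$ be a child of $v$ with maximal weight, so that $w(v')\ge1/\Delta$. The pair $\{v',v\}$ is called the *gate* $v$. Generation $0$ consists of a single good vertex $v_0$. Generation $n+1$ is the union of the sets $U(v)$ for $v$ in generation $n$. Only the gates of these generations are used, and they are pairwise disjoint. For each of them, set

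$$\ell_{v'}=w(v')/\beta,\qquad\ell_v=1-w(v').$$

By (10) and the choice of $v'$,

$$\ell_*\le\ell_{v'},\ \ell_v\le1\qquad\text{and}\qquad\ell_{v'}+\ell_v\ge1+\kappa. \tag{11}$$

*Traffic.* Take $c_i=1$, $\gamma_r=\beta$ and $\mu_r=1-\beta$. There are two kinds of calls, whose arrival rates are given before multiplication by $N$.

1. For $u\in U(v)$, the *$u$-calls* arrive at $u'$ at rate $\lambda(u)=w(u)\beta^{-(|u|-|v|+1)}$, which is at most $\varepsilon$ by (10). They move toward the root. Their route ends with the first node of the gate $v$ that they meet. The $v_0$-calls have rate $\lambda(v_0)=\varepsilon$ and route $(v_0',v_0)$.
2. At each node $z$ of a gate, *local calls* arrive at rate $1-\ell_z(1-\eta)$. Their route consists of $z$ alone.

For a gate $v$ of generation $n$, give the $v$-calls the class $n \bmod 2$, and give the local calls the other class. At each node, the next step of a call then depends only on its class. All other arrival rates and routing probabilities are zero. This defines a confined network $\mathcal{N}$ on $G$, with two classes and finite deterministic routes.

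If capacities are ignored, the $u$-calls with $u\in U(v)$ create a load $w(u)\beta^{-(|z|-|v|)}$ at each node $z$ of their route. Together they create the load $\ell_z$ at $z\in\{v',v\}$. A node of their routes which belongs to no gate is called *intermediate*. By (10), its total load is at most $\sigma^{|z|-|v|}<1$.

Let $\mathcal{N}_n$ be the network obtained by suppressing all external arrivals at the gates of the generations after $n$. Only finitely many nodes are used by its calls, and it is considered with the other nodes empty.

5.2. *Equilibrium points.* At an equilibrium point of $\mathcal{N}$ or $\mathcal{N}_n$, let $s(v)=t_{v'}t_v$ be the transmission of the gate $v$. Intermediate nodes reject nothing. The total load offered to $z\in\{v',v\}$ is therefore

$$1+\ell_z(\bar s_z-1+\eta)+\varepsilon_z.$$

Here $\varepsilon_z\in[0,\varepsilon]$ is the load of the $v$-calls, and $\bar s_z$ is a weighted average of the $s(u)$, $u\in U(v)$. One has $\bar s_z=0$ if the $u$-calls are suppressed. By (11) and $\varepsilon\le\ell_*\delta$,

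$$\bar s_{v'}=\bar s_v=1\ \Longrightarrow\ s(v)\le\frac1{(1+\ell_{v'}\eta)(1+\ell_v\eta)}\le s_*, \tag{12}$$

$$\bar s_{v'},\ \bar s_v\le s_*+\delta\ \Longrightarrow\ s(v)=1. \tag{13}$$

A gate thus takes the state opposite to that of the gates feeding it.

THEOREM 3 (Nonuniqueness). *If $\beta\in(0,1)$ and $\beta b(G)>1$, the confined two-class network $\mathcal{N}$ has a continuum of equilibrium points. More precisely, for each $s\in[s_*,1]$ it has one with $s(v_0)=s$.*

PROOF. Let $n\ge1$. In $\mathcal{N}_n$, multiply by $\zeta\in[0,1]$ the rates $\lambda(u)$ of the gates $u$ of generation $n$. All calls move toward the root, so (1) can be solved recursively, starting from the deepest nodes. The solution $x^{n,\zeta}$ is continuous in $\zeta$.

By (13), the gates of generation $n$ reject nothing. Those of generation $n-1$ therefore behave as if $\bar s_z=\zeta$. For $\zeta=0$ and for $\zeta=1$, relations (12) and (13) apply alternately to the successive generations, with opposite parities in the two cases. Hence $s(v_0)=1$ for one of these values of $\zeta$, and $s(v_0)\le s_*$ for the other. By continuity, $s(v_0)=s$ for some $\zeta_n$.

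Each equation in (1) involves finitely many coordinates, and $x^{n,\zeta_n}$ satisfies the equation of $\mathcal{N}$ at any given node when $n$ is large. Any coordinatewise limit point of $(x^{n,\zeta_n})$ is thus an equilibrium point of $\mathcal{N}$ with $s(v_0)=s$. $\square$

REMARK. On a regular tree, one can take $\theta$ uniform, and then every vertex is good. With $U(v)$ the set of all descendants at distance $L$, every route has at most $L+2$ nodes. On a general graph, the routes are finite but their lengths need not be bounded.

5.3. *Invariant distributions.* The rates $\lambda(u)$ need not be bounded below, and the number of gates is infinite. A fluid limit is therefore not sufficient here, and estimates which are uniform over the gates are needed.

Consider the stationary version of $\mathcal{N}_n$. Give each call, on arrival, its dwell times and its number of moves. The *free system* is the one in which all calls follow these trajectories, regardless of capacities. It is empty at arbitrarily remote times of the past, so it determines the true system.

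Let $X_z^u$ and $\hat X_z^u$ be the numbers of $u$-calls at $z$ at time $0$ in the true and the free system. Then $X_z^u\le\hat X^u_z$. The free numbers of calls of the different kinds at the different nodes are independent Poisson variables. If the $u$-calls move from $j$ to $z$, stationarity gives

$$\mathbb{E}X^u_{u'}=N\lambda(u)\,\mathbb{P}(F_{u'}),\qquad\mathbb{E}X_z^u=\beta\,\mathbb{E}[X_j^u\mathbb{1}_{F_z}]. \tag{14}$$

The transmission of the gate $u$ is now $S(u)=\mathbb{E}X^u_u/(\beta N\lambda(u))$. For the gates of generation $n+1$, set $S(u)=0$.

LEMMA 2 (Inversion). *There is an $N_0$, independent of $n$, such that the following holds for $N\ge N_0$ and for each gate $v$ of generation at most $n$.*

1. *If $S(u)\le s_*+\delta$ for all $u\in U(v)$, then $S(v)\ge1-\rho$ and $\mathbb{P}(F_{v'})\ge1-\rho/2$.*
2. *If $S(u)\ge1-\rho$ for all $u\in U(v)$, then $S(v)\le s_*+\delta$ and $\mathbb{P}(F_{v'})\le1-2\rho$.*

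PROOF. Throughout, $z$ denotes one of the nodes $v'$ and $v$.

*First assertion.* For $u\in U(v)$, let $Y_z^u$ be the number of $u$-calls which were accepted at $u'$ and $u$, and whose free trajectory is at $z$ at time $0$. Then $Y_z^u\le\hat X_z^u$ and $\mathbb{E}Y_z^u=S(u)\,\mathbb{E}\hat X_z^u$. The variable $Y^u_z$ depends only on the calls born in the subtree of $u$. These subtrees are disjoint, so the $Y_z^u$, $u\in U(v)$, are independent.

Let $M_z$ be the sum of these variables and of the free numbers of local calls and of $v$-calls at $z$. It is a sum of independent terms, and it bounds the true occupancy of $z$. Its mean satisfies

$$\mathbb{E}M_z\le N\bigl(1-\ell_z(1-\eta)+\ell_z(s_*+\delta)+\varepsilon\bigr)\le N(1-\ell_*\delta/2).$$

The means of the $\hat X^u_z$ are at most $\varepsilon N$, and their sum is at most $N$. Therefore

$$\operatorname{Var}M_z\le2N+\sum_{u\in U(v)}\mathbb{E}(\hat X_z^u)^2\le3N+\varepsilon N^2.$$

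For $N\ge3/\varepsilon$, Chebyshev's inequality and (9) give $\mathbb{P}(M_z\ge N)\le\rho/2$. In particular, $\mathbb{P}(F_{v'})\ge1-\rho/2$. Since $\hat X^v_{v'}$ is independent of $M_v$, relations (14) yield

$$\mathbb{E}X_v^v\ge\beta\,\mathbb{E}X^v_{v'}-\beta\,\mathbb{E}\hat X^v_{v'}\,\mathbb{P}(M_v\ge N)\ge\beta N\lambda(v)(1-\rho).$$

*Second assertion.* Let $m$ be an intermediate node on the route of the $u$-calls, with $u\in U(v)$ and $|m|-|v|=k$, and let $j$ be the preceding node. The total free occupancy of $m$ is independent of $\hat X^u_j$, and it is Poisson with mean at most $N\sigma^k$. By (14) and Chebyshev's inequality,

$$\frac{\mathbb{E}X_m^u}{\mathbb{E}\hat X_m^u}\ge\frac{\mathbb{E}X_j^u}{\mathbb{E}\hat X_j^u}-\frac{\sigma^k}{N(1-\sigma)^2}.$$

This ratio equals $S(u)$ at $u$. It is thus at least $1-\rho-(1-\sigma)^{-3}/N$ at every intermediate node of the route.

Let $NA_z$ be the instantaneous rate at which the local calls and the $u$-calls, $u\in U(v)$, are offered to $z$. Let $N\hat A_z$ be the same rate in the free system. The variable $\hat A_z$ has mean $1+\ell_z\eta$ and variance at most $1/N$. Moreover, $A_z\le\hat A_z$ and, by the above estimate,

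$$\mathbb{E}(\hat A_z-A_z)\le\rho+(1-\sigma)^{-3}/N.$$

If $N$ exceeds a constant depending only on $\rho$ and $\sigma$, it follows that

$$\mathbb{E}\,|A_z-(1+\ell_z\eta)|\le2\rho. \tag{15}$$

Calls leave $v'$ at total rate at most $N$, so $\mathbb{E}[A_{v'}\mathbb{1}_{F_{v'}}]\le1$. With (15) and (8), this gives

$$\mathbb{P}(F_{v'})\le\frac{1+2\rho}{1+\ell_{v'}\eta}\le1-2\rho. \tag{16}$$

To handle the dependence between the two nodes of the gate, add to the Markov process a counter $C$, which is at most the occupancy $O$ of node $v$. When a call other than a $v$-call is offered to $v$, the counter increases by one if $C<N$. When a call leaves $v$, the counter decreases by one with probability $C/O$. These rules preserve the inequality $C\le O$. Consider the enlarged process in a stationary regime.

The counter decreases at rate $C$, so $\mathbb{E}[A_v\mathbb{1}_{\{C<N\}}]=\mathbb{E}C/N\le1$. By (15),

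$$\mathbb{P}(C<N)\le\frac{1+2\rho}{1+\ell_v\eta}. \tag{17}$$

Only $v$-calls go from $v'$ to $v$. Hence the state of the subtree of $v'$ on the one hand, and the counter together with the subtrees of the other children of $v$ on the other hand, evolve as two independent finite Markov chains. Each can reach its empty state from any state, so they are also independent in the stationary regime. Since $F_v\subset\{C<N\}$, relations (14), (16), (17), (11) and (8) give

$$S(v)\le\mathbb{P}(F_{v'})\,\mathbb{P}(C<N)\le(1+2\rho)^2s_*\le s_*+\delta.\qquad\square$$

THEOREM 4 (Phase transition). *If $\beta\in(0,1)$ and $\beta b(G)>1$, then for every $N\ge N_0$ the network $\mathcal{N}$ has two invariant distributions under which node $v_0'$ is saturated with probability at most $\rho/2$ and at least $2\rho$, respectively. The constant $\rho>0$ does not depend on $N$.*

PROOF. In $\mathcal{N}_n$, the first assertion of Lemma 2 applies to generation $n$, then the second one to generation $n-1$, and so on. The probability that $v_0'$ is saturated is thus at most $\rho/2$ for even $n$, and at least $2\rho$ for odd $n$.

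The state space is compact, so these stationary distributions have a weak limit point along each parity. On a function of finitely many coordinates, the generators of $\mathcal{N}_n$ and $\mathcal{N}$ agree for large $n$. Both limit points are therefore invariant for $\mathcal{N}$, and they inherit the two bounds. $\square$

Theorems 1 and 3, together with the value of $b(G)$ recalled in Section 2, give the following characterization.

COROLLARY 1. *An infinite finitely generated group has subexponential growth if and only if every confined network on its Cayley graph has a unique equilibrium point.*

## APPENDIX

This appendix proves the maximum principle used in Sections 3 and 4. A solution of (3) with $e=0$ can be seen as a flow which comes from infinity and is multiplied by at most $\beta$ at each step. Such a flow may split and recombine. The point is that a random tree drawn from it still has a large branching number. The last step is a weighted second moment argument of the kind used for percolation in [9] and in Chapter 5 of [11].

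PROPOSITION A.1 (Maximum principle). *Assume that $\beta b(G)<1$. Let $(h_{i,r})$ and $(e_i)$ be nonnegative and satisfy* (3)*. If $h_i=O(1+d(o,i))$ for some node $o$, then* (4) *holds.*

PROOF. Set $P(j,i)=\sum_rh_{j,r}p^{(r)}(j,i)/h_j$ if $h_j>0$, and $P(j,i)=0$ otherwise. The matrix $P$ is substochastic and supported by the edges of $G$, and (3) reads $h\le e+\beta hP$. The row vector $g=\sum_{n\ge0}\beta^neP^n$, with values in $[0,\infty]$, satisfies $g=e+\beta gP$. Since $P^n(j,i)\le\mathbb{1}_{\{n\ge d(i,j)\}}$, the number $g_i$ is at most the right-hand side of (4).

The vector $k=(h-g)^+$ satisfies $k\le\beta kP$. This is clear at a node where $g_i=\infty$, and it follows by subtraction at the other nodes. It remains to prove that $k=0$. Suppose that $k$ is positive at some node. The growth condition does not depend on the base point, so this node can be called $o$.

*Removal of cycles.* For a nonnegative function $f$ on the oriented edges, write

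$$f^{\rm in}(i)=\sum_jf(j,i),\qquad f^{\rm out}(i)=\sum_jf(i,j).$$

Consider the set of the $f$ such that $0\le f(j,i)\le k_jP(j,i)$ and

$$f^{\rm out}(i)\le\beta f^{\rm in}(i)\ \text{ for all }i,\qquad f^{\rm in}(o)-f^{\rm out}(o)\ge(1/\beta-1)k_o. \tag{A.1}$$

It contains the function $(k_jP(j,i))$, and it is compact for the product topology. Choose in it an $f$ which minimizes the continuous function $\sum_{j,i}(2\Delta)^{-d(o,j)}f(j,i)$. Subtracting a small constant from $f$ along an oriented cycle of its support would preserve (A.1). Hence this support contains no oriented cycle.

Call a path $\xi=(i_0,\dots,i_n)$ *admissible* if $i_0=o$ and $f(i_m,i_{m-1})>0$ for $1\le m\le n$, and write $|\xi|=n$. Admissible paths are self-avoiding. By (A.1), $f^{\rm in}$ is positive at all their nodes. Define

$$Q(\xi)=\prod_{m=1}^n\frac{f(i_m,i_{m-1})}{f^{\rm in}(i_{m-1})},\qquad\Pi(\xi)=\prod_{m=1}^n\frac{f(i_m,i_{m-1})}{\beta f^{\rm in}(i_m)}.$$

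The numbers $Q(\xi)$ are the path probabilities of a Markov chain which starts from $o$ and is never killed. By the growth condition, there is a constant $K_1$ such that

$$\frac{Q(\xi)}{\Pi(\xi)}=\beta^n\frac{f^{\rm in}(i_n)}{f^{\rm in}(o)}\le K_1(1+n)\beta^n. \tag{A.2}$$

*A random tree.* Each node $j\ne o$ with $f^{\rm in}(j)>0$ independently selects at most one parent, the node $i$ being selected with probability $f(j,i)/(\beta f^{\rm in}(j))$. By (A.1), these probabilities have a sum of at most $1$. Let $T$ be the set of nodes whose successive parents lead to $o$, each joined to its parent. It is a subtree of $G$ rooted at $o$. An admissible path $\xi$ is a path of $T$ with probability $\Pi(\xi)$.

Fix $q$ with $\beta<q<1/b(G)$, and keep each edge of $G$ independently with probability $q$. An admissible path is *open* if it is a path of $T$ and all its edges are kept. The variable

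$$W_n=\sum_{|\xi|=n}\frac{Q(\xi)}{q^n\Pi(\xi)}\,\mathbb{1}_{\{\xi\text{ is open}\}}$$

has mean $1$.

*The second moment.* Let $\xi$ and $\xi'$ be admissible paths of length $n$, and let $\zeta$ be their longest common initial segment. If they share a node outside $\zeta$, they cannot both be paths of the tree $T$. Otherwise, independence gives

$$\mathbb{P}(\xi\text{ and }\xi'\text{ are open})=\frac{q^n\Pi(\xi)\;q^n\Pi(\xi')}{q^{|\zeta|}\Pi(\zeta)}.$$

The sum of $Q(\xi)$ over the extensions $\xi$ of $\zeta$ with length $n$ is $Q(\zeta)$. By (A.2),

$$\mathbb{E}W_n^2\le\sum_{m=0}^n\sum_{|\zeta|=m}\frac{Q(\zeta)^2}{q^m\Pi(\zeta)}\le K_1\sum_{m\ge0}(1+m)\Bigl(\frac\beta q\Bigr)^m<\infty.$$

The probabilities $\mathbb{P}(W_n>0)\ge1/\mathbb{E}W_n^2$ are therefore bounded away from $0$. With positive probability, there are open paths of all lengths.

By Fubini's theorem, there is a realization of $T$ on which percolation with parameter $q$ has an infinite cluster with positive probability. Lyons' theorem [9] gives $\operatorname{br}(T)\ge1/q>b(G)$, contrary to the definition of $b(G)$. Hence $k=0$. $\square$
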